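\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\Flat}{\mathrm{Flat}}

\title{Degrees of Freedom and the Optimality of Flattening\\ in Distribution Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
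We study how many samples are needed to decide whether a discrete distribution fits a model or violates it by $\eps$ in $\ell_1$ distance. Diakonikolas and Kane showed that one recipe, flattening followed by an $\ell_2$-test, is optimal for a list of specific models. We replace the list by theorems about entire classes of models.

First, every linear hypothesis of dimension $r$ and codimension $d$ can be tested with
\[
O\big(\sqrt d/\eps^2+(d\min\{r,d\})^{1/3}/\eps^{4/3}\big)
\]
samples, and this is best possible for all $r$ and $d$. Second, for every known channel we give an explicit formula for the sample complexity of testing whether one unknown distribution is the image of another. The formula is tight up to constant factors in the sample size and in $\eps$, and an additive $O(1/\eps^2)$. Its two extreme cases are instance-optimal identity testing and closeness testing. Above $\sqrt N/\eps$ samples on $N$ bins, it extends to nonlinear models such as independence. Third, flattening is necessary: above the cost of closeness testing on $r$ bins, a tester for any $r$-dimensional convex property yields a flattening rule with the same sample complexity. In that range flattening is optimal for every system of linear equations, in the worst case over right-hand sides.

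All our lower bounds come from one inequality, which shows that unpredictable heavy bins hide a perturbation however the bins depend on one another.
\end{abstract}

\section{Introduction}

\subsection{Background}

Given samples from an unknown distribution on $N$ bins, does the distribution fit a proposed model? Classical statistics answers this question with $\chi^2$ tests, whose large-sample behavior is governed by a count of degrees of freedom. One theory covers, for example, every hypothesis given by linear equations in the bin probabilities~\cite{Ney49,GSK69}. Distribution testing~\cite{BFR00} asks the same question when there may be far fewer samples than bins. In this regime, optimal bounds have mostly been found one model at a time.

Diakonikolas and Kane~\cite{DK16} gave a common recipe for many of these bounds. A first batch of samples is used to \emph{flatten} the distribution, that is, to split its heavy bins. A second batch is passed to an $\ell_2$-tester. The recipe is optimal for identity, closeness, independence, collections and histograms, with a flattening rule designed for each problem. This leaves two questions. Which models can be flattened, and at what cost? And is there a reason why flattening is optimal?

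Our starting point is a pattern in the bounds of~\cite{DK16}. If the model has $N$ bins and about $r$ free parameters, each of the five bounds equals
\begin{equation}\label{eq:law}
\Theta\big(\sqrt N/\eps^2+(Nr)^{1/3}/\eps^{4/3}\big).
\end{equation}
Here $r=1$ for identity, $r=N$ for closeness, $r=\sum_j n_j$ for independence on $\prod_j[n_j]$, $r=n$ for a collection of distributions on $[n]$ with known weights, and $r=k$ for $k$-histograms. The pattern is not universal. Conditional independence of two bits has $r=\Theta(N)$, yet needs $\Omega(N^{6/7})$ samples for small constant $\eps$~\cite{CDKS18}.

In this work we prove that~(\ref{eq:law}) is an upper bound for all linear hypotheses, and for all models that can be simulated from a bounded number of samples. We then go beyond the parameter count and identify the quantity that determines the complexity of an individual model.

\subsection{Notation}

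Let $\Delta_N$ be the set of distributions on $[N]$, and let $e_i$ be the point mass at $i$. Inequalities between vectors are coordinatewise. We write $\dist(p,P)=\inf_{v\in P}\|p-v\|_1$. To \emph{$\eps$-test} a set $P\subseteq\R^N$ is to distinguish $p\in P$ from $\dist(p,P)\ge\eps$ with probability $2/3$, given samples from $p\in\Delta_N$. Throughout, $0<\eps<1$. For $v\ge0$, $\Poi(v)$ is a vector of independent Poisson variables with means $v_i$. Given a sample size $m$, we set
\[
\lambda=\frac1{m^2\eps},\qquad \Cl(r,\eps)=\frac{\sqrt r}{\eps^2}+\frac{r^{2/3}}{\eps^{4/3}} .
\]
The second quantity is the complexity of closeness testing on $r$ bins~\cite{CDVV14}. The constants $c,C>0$ and those in $O(\cdot)$ are absolute, except that in statements about simulators they may depend on the order $D$.

\subsection{Our Contributions}

\paragraph{1. Linear hypotheses.}
A linear hypothesis is a subspace $V\subseteq\R^N$. Inhomogeneous equations are included, since $\sum_ip_i=1$. By duality, $\dist(p,V)$ is the largest value of $\E_p f$ over constraints $f\in V^\perp$ with $\|f\|_\infty\le1$.

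\begin{theorem}\label{thm:linear}
Every subspace $V$ of dimension $r\ge1$ and codimension $d\ge1$ can be $\eps$-tested with
\[
O\big(\sqrt d/\eps^2+(d\min\{r,d\})^{1/3}/\eps^{4/3}\big)
\]
samples. For all $r,d$ and all $\eps\le c$, some such $V$ requires this many.
\end{theorem}

Thus histograms and closeness are the hardest linear hypotheses of their size. The earlier general methods that we know of need a number of samples at least linear in $\min\{r,d\}$. Estimating all the constraints costs $d/\eps^2$ samples, and testing by learning~\cite{ADK15} costs $r/\eps^2+\sqrt N/\eps^2$. Mixtures of two known distributions were treated in~\cite{AKR19}. For a single null distribution, Bun, Desai and Ferreira Pinto~\cite{BDF26} determine the complexity of testing against a class of Boolean distinguishers up to a quadratic gap.

\paragraph{2. A formula for every simulator.}
A \emph{simulator of order $D$} is a known randomized map $\Phi$ from $[n]^D$ to $[N]$. A simulator of order one is a channel. Let $\Phi(\theta_1,\dots,\theta_D)$ be the output distribution on independent inputs with laws $\theta_j$. We extend this map multilinearly and abbreviate $\Phi(\theta)=\Phi(\theta,\dots,\theta)$. By permuting the inputs at random, we may assume that $\Phi$ is symmetric. Put
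\[
K_\theta(x)=\Phi(e_x,\theta,\dots,\theta),\qquad s_i(\theta)=\sum_x\theta_xK_\theta(x)_i^2 .
\]
The \emph{rank} of $\Phi$ is $r=\max_\theta\dim\mathrm{span}\{K_\theta(x):x\in[n]\}$. It is one more than the largest rank of the Jacobian of $\theta\mapsto\Phi(\theta)$ on $\Delta_n$, so it counts free parameters.

In the \emph{consistency problem} at distance $\eps$, we receive samples from unknown $\theta\in\Delta_n$ and $p\in\Delta_N$, and must distinguish $p=\Phi(\theta)$ from $\|p-\Phi(\theta)\|_1\ge\eps$. We call $\Phi$ a \emph{retraction} onto $P=\Phi(\Delta_N)$ if $n=N$ and $\Phi(q)=q$ for all $q\in P$. For example, taking the product of the marginals is a retraction onto the product distributions. Define
\begin{equation}\label{eq:formula}
\Lambda(k,m,\eps)=\max_{\theta\in\Delta_n}\ \sum_{i=1}^N\min\left\{\Phi(\theta)_i,\ \left(\frac{\Phi(\theta)_i^2+s_i(\theta)/k}{m^2\eps}\right)^{1/3}\right\}.
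\end{equation}

\begin{theorem}\label{thm:sim}
Let $\Phi$ be a simulator of order $D$ and rank $r$, and let $k\ge m$.
\begin{enumerate}
\item[(i)] Suppose that $\Lambda(k,m,\eps)\le\eps$, and that $D=1$ or $m\ge\sqrt N/\eps$. Then $Ck$ samples from $\theta$ and $Cm$ samples from $p$ solve the consistency problem at distance $C\eps$. If $\Phi$ is a retraction onto $P$, then $Ck$ samples suffice to $C\eps$-test $P$.
\item[(ii)] Suppose that $\Lambda(k,m,\eps)>\eps$ and $m\ge C/\eps^2$. Then $k$ samples from $\theta$ and $m$ samples from $p$ do not solve the consistency problem at distance $c\eps$.
\item[(iii)] Suppose that $\Phi$ is a retraction onto $P$, that $\Lambda(m,m,\eps)>\eps$, and that $m\ge C\,\Cl(r,\eps)$. Then $m$ samples do not suffice to $c\eps$-test $P$.
\end{enumerate}
\end{theorem}

For a constant channel,~(\ref{eq:formula}) is a form of the truncated $2/3$-norm of Valiant and Valiant~\cite{VV14}. For the noiseless channel, it gives the bounds of~\cite{CDVV14,DK16} for closeness with equal and unequal sample sizes. Theorem~\ref{thm:sim} covers every channel between these extremes. It also explains~(\ref{eq:law}).

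\begin{corollary}\label{cor:law}
For every simulator of rank $r$, the consistency problem can be solved with $O(\sqrt N/\eps^2+(Nr)^{1/3}/\eps^{4/3})$ samples. The same bound holds for $\eps$-testing the image of a retraction of rank $r$.
\end{corollary}

This contains the five upper bounds listed after~(\ref{eq:law}), with independence in any fixed dimension.

\paragraph{3. Flattening is necessary.}
Splitting bin $i$ into a number of pieces proportional to $w_i$ makes a collision in that bin count, on average, with weight proportional to $1/w_i$. We work with these weights directly, and we also allow bins to be discarded.

\begin{definition}\label{def:flat}
Fix $m$ and $\eps$. A \emph{flattening} is a vector $w\in(\{0\}\cup[\lambda,\infty))^N$. Its cost at $q\in\Delta_N$ is
\[
\cost(q,w)=\sum_{i:\,w_i=0}q_i+\sum_{i:\,w_i>0}\Big(w_i+\lambda\frac{q_i^2}{w_i^2}\Big).
\]
A set $P\subseteq\Delta_N$ is \emph{$(m,\eps)$-flattenable} if some randomized rule maps a sample $\Poi(40mq)$ to a flattening with $\E\,\cost(q,w)\le\eps$, for every $q\in P$. It is \emph{losslessly} flattenable if the rule never outputs a zero weight.
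\end{definition}

The three terms measure the discarded mass, the size of the new domain, and the variance of the $\ell_2$-statistic.

Let $A$ be a matrix with $N$ columns whose row space contains the all-ones vector, and let $r=1+\dim\ker A$. For $y\in A\Delta_N$, the system $Ap=y$ is the $r$-dimensional linear hypothesis $V_y=\{v:Av\in\R y\}$. Let $\Test(A,\eps)$ be the least $m$ such that every $V_y$ can be $\eps$-tested with $m$ samples. Let $\Flat(A,\eps)$ be the least $m$ such that every $V_y\cap\Delta_N$ is losslessly $(m,\eps)$-flattenable.

\begin{theorem}\label{thm:converse}
\begin{enumerate}
\item[(a)] Let $P\subseteq\Delta_N$ be convex, with span of dimension $r$. If $P$ can be $c\eps$-tested with $m\ge C\,\Cl(r,\eps)$ samples, then $P$ is $(m,\eps)$-flattenable.
\item[(b)] For every matrix $A$ as above and every $\eps<c$,
\[
c\,\Test(A,\eps)\le\Flat(A,\eps)\le C\big(\Test(A,\eps)+\Cl(r,\eps)\big).
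\]
In particular, $\Test(A,\eps)=\Theta(\Flat(A,\eps))$ whenever $r\le cN^{3/4}$.
\end{enumerate}
\end{theorem}

Diakonikolas and Kane did not expect their reductions to be reversible, because different problems have different hard instances. Theorem~\ref{thm:converse} gives a converse of another kind: whatever prevents a convex model from being flattened can itself be made into a hard instance.

\begin{remark}[Scope]
Theorem~\ref{thm:linear} measures distance to $V$, and not to $V\cap\Delta_N$. The two agree within a factor of two when $V$ is the range of a stochastic projection, as in all the linear examples of~\cite{DK16}. In general the theorem is false for the second distance. Indeed, slack bins of negligible mass turn linear inequalities into equations. They can therefore encode tolerant uniformity testing, which needs $\Omega(N/\log N)$ samples~\cite{VV11}. Theorems~\ref{thm:sim} and~\ref{thm:converse}(a) use the usual distance. We do not know whether the term $\Cl(r,\eps)$ in Theorem~\ref{thm:converse}(b) can be avoided by a richer notion of flattening. We make no claims about running time.
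\end{remark}

\subsection{Prior Techniques and Overview of our Approach}

We begin with the upper bounds. The basic rule of~\cite{DK16} splits a bin once for each sample that lands in it. Their sharper bounds come from sharing this information along the rows or intervals of the model. A general subspace has no rows or intervals. If it has few parameters, we flatten by the posterior mean under the uniform prior on the model. If it has few constraints, we flatten in the space of constraints, starting from an optimal experimental design. In both cases the samples may be too few to learn $p$. This does no harm, because the estimate only sets weights, and our statistic has mean zero on $V$ for all weights. For simulators, we obtain the weights from the dual of~(\ref{eq:formula}).

For lower bounds, the known method hides a random perturbation~\cite{Pan08} among randomly placed heavy bins~\cite{BFR00,Val11,CDVV14}. The mutual information argument of~\cite{DK16} analyzes such an instance by cutting it into independent pieces. In a general model the heavy bins cannot be placed independently. We instead follow the acceptance probability of a tester as the perturbation is turned on. Its rate of change is a sum of second differences of the tester, and these are small on average if the tester ignores a random half of its input. The result is a Bayesian relative of Bhattacharyya's second-order information bound~\cite{Bha46}. It involves only the posterior second moment of each bin.

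The same posterior moments determine the Bayes-optimal flattening, which is why the upper and lower bounds meet. One gap remains. A prior that defeats flattening makes these moments large on average, whereas the lower bound needs them to be rarely small. We close the gap by mixing infinitely many independent draws from the prior, with polynomially decaying weights.

\subsection{Organization}

Section~\ref{sec:upper} gives our reduction and all the upper bounds. Section~\ref{sec:lower} gives the lower bounds. Three technical proofs are deferred to Appendix~\ref{app}.

\section{Weighted Flattening and its Algorithmic Applications}\label{sec:upper}

\subsection{Reduction of $\ell_1$-testing to Testing a Mean in $\ell_2$}

All our testers end with the following routine. It is a vector form of the $\ell_2$-tester of~\cite{CDVV14,DK16}, and it needs a variance bound only in the completeness case. The proof is in Appendix~\ref{app}.

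\begin{lemma}\label{lem:basic}
Let $Z$ be a random vector with $\|Z\|_2^2\le L$. Given $L,R,\eta$ and $O(1+R/\eta^2+\sqrt L/\eta)$ independent copies of $Z$, one can distinguish with probability $0.9$ between the case that $\E Z=0$ and $\|\E ZZ^\top\|_F\le R$, and the case that $\|\E Z\|_2\ge\eta$.
\end{lemma}

We first show that a cheap flattening gives a closeness tester.

\begin{lemma}\label{lem:close}
Fix a constant $\kappa\ge1$. Given a flattening $w$ and $O_\kappa(m+1/\eps)$ samples from each of $p$ and $q$, one can distinguish with probability $0.8$ between the case that $p=q$ and $\cost(q,w)\le\kappa\eps$, and the case that $\|p-q\|_1\ge5\kappa\eps$.
\end{lemma}
\begin{proof}
Reject if $\|w\|_1>\kappa\eps$. Let $U=\{i:w_i=0\}$. Use $O(1/\eps)$ samples to separate $p(U)+q(U)\le2\kappa\eps$ from $p(U)+q(U)\ge4\kappa\eps$ with probability $0.9$, and reject in the latter case. For soundness we may now assume that $\sum_{i\notin U}|p_i-q_i|\ge\kappa\eps$.

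For $y\sim p$ and $y'\sim q$, let $Z_i=(e_y-e_{y'})_i/\sqrt{w_i}$ for $i\notin U$. Then $\|Z\|_2^2\le2/\lambda$. In the soundness case, Cauchy--Schwarz gives $\|\E Z\|_2^2\ge(\kappa\eps)^2/\|w\|_1\ge\eps$. In the completeness case, $\E Z=0$ and $\E ZZ^\top\preceq2\,\mathrm{diag}(q_i/w_i)$, so $\|\E ZZ^\top\|_F^2\le4\kappa\eps/\lambda$. Lemma~\ref{lem:basic} then needs $O_\kappa(1/\sqrt{\lambda\eps})=O_\kappa(m)$ samples.
\end{proof}

For a subspace $V$ there is no second distribution to compare with, so we use the constraints. Let $w\ge0$ be such that $\langle f,g\rangle_w=\sum_iw_if(i)g(i)$ is an inner product on $V^\perp$. Choose an orthonormal basis $f_1,\dots,f_d$ and put $z_w(i)=(f_1(i),\dots,f_d(i))$. The kernel $h_w(i,j)=\langle z_w(i),z_w(j)\rangle$ does not depend on the basis. Write
\[
R_w(q)^2=\big\|\E_{i\sim q}\,z_w(i)z_w(i)^\top\big\|_F^2=\sum_{i,j}q_iq_jh_w(i,j)^2 .
\]

\begin{fact}\label{fact:z}
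\begin{enumerate}
\item[(i)] $\sum_jw_jh_w(i,j)^2=h_w(i,i)=\max\{f(i)^2:f\in V^\perp,\ \|f\|_w\le1\}\le1/w_i$.
\item[(ii)] $\E_pz_w=0$ if $p\in V$, and $\|\E_pz_w\|_2\ge\dist(p,V)/\sqrt{\|w\|_1}$ for all $p$.
\item[(iii)] If $w>0$ on the support of $q$, then $R_w(q)^2\le\sum_ih_w(i,i)\,q_i^2/w_i$, where $0/0=0$.
\end{enumerate}
\end{fact}
\begin{proof}
Part (i) follows from $\sum_jw_jz_w(j)z_w(j)^\top=I$. For (ii), $\|\E_pz_w\|_2$ is the maximum of $\E_pf$ over $f\in V^\perp$ with $\|f\|_w\le1$, and $\|f\|_w^2\le\|w\|_1\|f\|_\infty^2$. For (iii), use $q_iq_j\le\frac12w_iw_j(q_i^2/w_i^2+q_j^2/w_j^2)$ and then (i).
\end{proof}

\begin{proof}[Proof of the first inequality in Theorem~\ref{thm:converse}(b)]
Let $m=\Flat(A,\eps)$ and run the lossless rule for $V_y\cap\Delta_N$ on $p$. Reject if it asks for more than $800m$ samples or if $\|w\|_1>20\eps$. Otherwise apply Lemma~\ref{lem:basic} to $z_w$, with $L=1/\lambda$, $R^2=20\eps/\lambda$ and $\eta^2=\eps/20$. This takes $O(m)$ samples, and soundness follows from Fact~\ref{fact:z}(ii). If $p\in V_y$, then with probability $0.9$ the sample bound is respected and $\cost(p,w)\le20\eps$. In that case $R_w(p)^2\le\sum_ip_i^2/w_i^2\le R^2$.
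\end{proof}

\subsection{Algorithmic Applications}

\subsubsection{Testing Linear Hypotheses}

We use the Kiefer--Wolfowitz theorem~\cite{KW60}: for every $d$-dimensional space of functions on $[N]$, there is a distribution $w^0$ such that $f(i)^2\le d\,\|f\|_{w^0}^2$ for all $i$ and all $f$ in the space. Fix such a $w^0$ for $V^\perp$. By Fact~\ref{fact:z}(i), $h_w(i,i)\le d$ whenever $w\ge w^0$.

The next lemma handles models with few parameters. For $P=\Delta_N$ it is the classical bound for Laplace's estimator. The uniform prior and the shrinking argument come from the analysis of universal portfolios~\cite{Cov91,BK99}.

\begin{lemma}\label{lem:laplace}
Let $P\subseteq\Delta_N$ be compact and convex, of dimension $\ell$. Let $\hat q$ be the posterior mean under the uniform prior on $P$, given $k$ samples. If the samples come from a fixed $q\in P$, then $\E\sum_iq_i^2/\hat q_i\le1+\ell/(k+1)$.
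\end{lemma}
\begin{proof}
Draw $X_1,\dots,X_{k+1}$ from $q$. Let $G(v)=\prod_tv_{X_t}$, and let $G_t$ be the same product without its $t$-th factor. Since $G(q)>0$, we have $\int_PG>0$. The posterior mean from the first $k$ samples satisfies $\hat q_{X_{k+1}}=\int_PG/\int_PG_{k+1}$. By exchangeability,
\[
\E\sum_i\frac{q_i^2}{\hat q_i}=\E\frac{q_{X_{k+1}}\int_PG_{k+1}}{\int_PG}=\frac1{k+1}\,\E\frac{\int_P\langle\nabla G(v),q\rangle\,dv}{\int_PG}.
\]
For $0\le a\le1$ we have $(1-a)P+aq\subseteq P$, and so $(1-a)^\ell\int_PG((1-a)v+aq)\,dv\le\int_PG$. Differentiating at $a=0$ gives $\int_P\langle\nabla G(v),q-v\rangle\,dv\le\ell\int_PG$. Since $\langle\nabla G(v),v\rangle=(k+1)G(v)$, the last ratio in the display is at most $k+1+\ell$.
\end{proof}

For models with few constraints we use a leave-two-out argument, similar to the analysis of leverage scores in~\cite{CLM15}.

\begin{lemma}\label{lem:leverage}
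Let $X_1,\dots,X_k$ be samples from any $q\in\Delta_N$, and let $w=w^0+\frac1d\sum_{t\le k}e_{X_t}$. Then $\E R_w(q)^2\le16d^2/(k+1)$.
\end{lemma}
\begin{proof}
Draw two more samples $x=X_{k+1}$ and $x'=X_{k+2}$, so that $\E R_w(q)^2=\E h_w(x,x')^2$. Let $w^+=w+(e_x+e_{x'})/d$. By Fact~\ref{fact:z}(i),
\[
\frac1d\sum_{t\le k+2}h_{w^+}(x,X_t)^2\le h_{w^+}(x,x)\le d .
\]
The vector $w^+$ is symmetric in the $k+2$ samples, so $\E h_{w^+}(x,x')^2\le d^2/(k+1)$.

Let $B$ be the matrix with columns $z_w(x)/\sqrt d$ and $z_w(x')/\sqrt d$, and let $H=B^\top B$. Then $h_{w^+}(i,j)=z_w(i)^\top(I+BB^\top)^{-1}z_w(j)$, and $B^\top(I+BB^\top)^{-1}B=I-(I+H)^{-1}$. The off-diagonal entry gives $h_{w^+}(x,x')=h_w(x,x')/\det(I+H)$. The diagonal entries of $H$ are at most $1$, so $\det(I+H)\le4$. The lemma follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:linear}]
We use the following tester.

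\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm} Test-Linear

\textbf{Input:} a subspace $V$, sample access to $p$, and $\eps$.

\textbf{Output:} ``YES'' if $p\in V$ and ``NO'' if $\dist(p,V)\ge\eps$, with probability at least $2/3$.
\begin{enumerate}
\item Let $\rho=\min\{r,d\}$ and $k=\min\{\rho,\lceil(\rho d)^{1/3}\eps^{-4/3}\rceil\}$. Draw $X_1,\dots,X_k$ from $p$.
\item If $d<r$, let $w=w^0+\frac1d\sum_te_{X_t}$. Otherwise let $w=w^0+\hat q$, with $\hat q$ as in Lemma~\ref{lem:laplace} for $P=V\cap\Delta_N$. Return ``NO'' if $\hat q$ is needed and is undefined.
\item Run Lemma~\ref{lem:basic} on $z_w(X)$ for fresh samples $X\sim p$, with $L=d$, $R^2=160\rho d/k$ and $\eta=\eps/\sqrt2$.
\end{enumerate}}}
\medskip

We always have $\|w\|_1\le2$, so soundness follows from Fact~\ref{fact:z}(ii). Suppose that $p\in V$. If $d<r$, Lemma~\ref{lem:leverage} gives $\E R_w(p)^2\le16\rho d/k$. Otherwise Fact~\ref{fact:z}(iii) and Lemma~\ref{lem:laplace} give $\E R_w(p)^2\le d(1+r/k)\le2\rho d/k$. In both cases $R_w(p)\le R$ with probability $0.9$, which proves completeness. The number of samples is $k+O(\sqrt{\rho d/k}/\eps^2+\sqrt d/\eps)$, which is the stated bound.
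\end{proof}

\subsubsection{Testing Simulators and Retractions}

We now prove Theorem~\ref{thm:sim}(i), and assume its hypotheses throughout. The first step is a change of density in the style of Maurey~\cite{Mau74}. It gives weights that control the effect of any single input.

\begin{lemma}\label{lem:dual}
For every $\tilde\theta\in\Delta_n$ there is a random vector $u\ge0$ such that, with $\tilde K=K_{\tilde\theta}$, for all $x\in[n]$,
\[
\E\Big[\sum_{i:\,u_i=0}\tilde K(x)_i+\sum_{i:\,u_i>0}\Big(u_i+\frac\lambda k\cdot\frac{\tilde K(x)_i^2}{u_i^2}\Big)\Big]\le2^{D+2}\eps .
\]
\end{lemma}
\begin{proof}
The set of inputs $x$ is finite. By the minimax theorem, it suffices to find for each $\nu\in\Delta_n$ one vector $u$ for which the bracket has mean at most $2^{D+1}\eps$ over $x\sim\nu$.

Let $\alpha_i=\E_\nu\tilde K(x)_i$, $\beta_i=\E_\nu\tilde K(x)_i^2$ and $\theta'=(\nu+\tilde\theta)/2$. By multilinearity and nonnegativity, $\Phi(\theta')_i\ge2^{-D}\alpha_i$ and $K_{\theta'}(x)\ge2^{1-D}\tilde K(x)$. Hence $s_i(\theta')\ge8^{-D}\beta_i$. Evaluating~(\ref{eq:formula}) at $\theta'$ gives $\sum_i\min\{\alpha_i,(\lambda\beta_i/k)^{1/3}\}\le2^D\eps$. Take $u_i=0$ where the minimum equals $\alpha_i$, and $u_i=(\lambda\beta_i/k)^{1/3}$ elsewhere.
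\end{proof}

\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm} Flatten-Simulator

\textbf{Input:} a simulator $\Phi$, sample access to $\theta$, and $k,m,\eps$.

\textbf{Output:} a flattening $w$.
\begin{enumerate}
\item Let $\hat\theta$ and $\tilde\theta$ be the empirical distributions of two independent batches of $k$ samples.
\item Let $\hat q=\Phi(\hat\theta)$. Draw $u$ from Lemma~\ref{lem:dual} applied to $\tilde\theta$.
\item Let $v_i=u_i+\min\{\hat q_i,(\lambda\hat q_i^2)^{1/3}\}+\eps/N$.
\item Set $w_i=v_i$ if $u_i>0$ and $v_i\ge\lambda$, and set $w_i=0$ otherwise.
\end{enumerate}}}
\medskip

\begin{proposition}\label{prop:flatten}
Let $q=\Phi(\theta)$. The output of Flatten-Simulator satisfies $\E\,\cost(q,w)=O(\eps)$.
\end{proposition}
\begin{proof}
Let $U=\{i:u_i=0\}$ and $g_i=|q_i-\hat q_i|$, and consider $i\notin U$. If $v_i\ge\lambda$, then $\lambda\hat q_i^2\le v_i^3$, so bin $i$ costs at most $3v_i+2\lambda g_i^2/v_i^2$. If $v_i<\lambda$, then $\hat q_i<\lambda$ and hence $\hat q_i\le v_i$. In that case the bin costs $q_i\le v_i+g_i\le2v_i+\lambda g_i^2/v_i^2$. Therefore
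\begin{equation}\label{eq:cost}
\cost(q,w)\le q(U)+3\|v\|_1+2\lambda\sum_{i\notin U}\frac{g_i^2}{(u_i+\eps/N)^2}.
\end{equation}
Lemma~\ref{lem:dual}, together with~(\ref{eq:formula}) at $\hat\theta$, gives $\E\|v\|_1=O(\eps)$.

For the other two terms we need a moment estimate. If $j$ arguments of $\Phi$ are $\hat\theta-\theta$ and the others are fixed distributions, then the result has expected squared $\ell_2$-norm $O(k^{-j})$. To see this, expand the squared norm as an average over $2j$ sample indices. A term has mean zero if some index occurs only once. There are $O(k^j)$ other terms, each at most $4^j$. The same holds for $\tilde\theta$. Expanding around $\theta$, we obtain
\begin{align}
\hat q-q&=D\,\Phi(\hat\theta-\theta,\theta,\dots,\theta)+\xi,\label{eq:exp1}\\
q&=D\,\Phi(\theta,\tilde\theta,\dots,\tilde\theta)-(D-1)\Phi(\tilde\theta)+\xi',\label{eq:exp2}
\end{align}
where $\E\|\xi\|_2^2$ and $\E\|\xi'\|_2^2$ are $O(k^{-2})$. In~(\ref{eq:exp2}) the first-order terms cancel. We also have $\E\|\tilde K(x)-K_\theta(x)\|_2^2=O(1/k)$ for each $x$. If $D=1$, all three errors are zero.

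By~(\ref{eq:exp2}), $q(U)\le D\sum_x\theta_x\sum_{i\in U}\tilde K(x)_i+\|\xi'\|_1$. The first term has mean $O(\eps)$ by Lemma~\ref{lem:dual}. The second vanishes if $D=1$, and otherwise has mean $O(\sqrt N/k)=O(\eps)$.

Finally, $g$ is independent of $(\tilde\theta,u)$, and~(\ref{eq:exp1}) gives $\E g_i^2\le2D^2s_i(\theta)/k+2\E\xi_i^2$. Moreover,
\[
s_i(\theta)\le2\sum_x\theta_x\tilde K(x)_i^2+2\sum_x\theta_x\big(\tilde K(x)_i-K_\theta(x)_i\big)^2 .
\]
By Lemma~\ref{lem:dual}, the first sum contributes $O(\eps)$ to the mean of the last term of~(\ref{eq:cost}). The second sum and $\xi$ are absent if $D=1$. Otherwise they contribute $O(\lambda(N/\eps)^2k^{-2})$, which is $O(\eps)$ because $k\ge m\ge\sqrt N/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(i)]
With probability $0.9$ we have $\cost(q,w)\le\kappa\eps$ for a constant $\kappa$. Apply Lemma~\ref{lem:close}, producing each sample of $q$ from $D$ fresh samples of $\theta$. This takes $O(m)$ samples, since $\eps\ge\Lambda\ge\min\{1,\lambda^{1/3}\}$ forces $m\ge1/\eps^2$. For a retraction, take $\theta=p$. Then $p=\Phi(p)$ if $p\in P$, and $\|p-\Phi(p)\|_1\ge\dist(p,P)$ in general.
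\end{proof}

\subsubsection{Evaluating the Formula}

Since $\sum_iq_i^{2/3}\le N^{1/3}$ for $q\in\Delta_N$, we always have
\begin{equation}\label{eq:simple}
\Lambda(k,m,\eps)\le(\lambda N)^{1/3}+(\lambda/k)^{1/3}\max_\theta\sum_is_i(\theta)^{1/3}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Fix $\theta$. Among the vectors $K_\theta(x)$, choose a basis of their span of maximum volume, and let $a$ be the sum of the basis vectors. Then $\|a\|_1\le r$. By Cramer's rule, every $K_\theta(x)$ has coefficients in $[-1,1]$ in this basis, so $K_\theta(x)\le a$. Thus $s_i(\theta)\le a_i\Phi(\theta)_i$, and H\"older's inequality gives $\sum_is_i(\theta)^{1/3}\le(Nr)^{1/3}$. By~(\ref{eq:simple}), $\Lambda(m,m,\eps)\le\eps$ for some $m\ge\sqrt N/\eps$ of the stated order. Apply Theorem~\ref{thm:sim}(i) and rescale $\eps$.
\end{proof}

The formula can be much smaller than the parameter count suggests. We give two examples, for $\eps\le c$.

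\emph{Known additive noise.} Let $\Phi(\theta)=\theta*\nu$ on an abelian group of order $N\ge C$. Then $\sum_is_i(\theta)=\|\nu\|_2^2$, so $\sum_is_i(\theta)^{1/3}\le(N\|\nu\|_2)^{2/3}$. Equality holds at the uniform $\theta$, where all the summands of~(\ref{eq:formula}) are equal. By Theorem~\ref{thm:sim}, testing whether $p=\theta*\nu$ takes $\Theta(\sqrt N/\eps^2+(N\|\nu\|_2)^{2/3}/\eps^{4/3})$ samples.

\emph{Histograms with given intervals.} Let $\Phi$ resample uniformly within intervals of lengths $n_1,\dots,n_r\ge C$, and let $\beta=\sum_j\sqrt{n_j}$. If interval $j$ has mass $t_j$ under $\theta$, then $\sum_is_i^{1/3}=\sum_j(t_jn_j)^{1/3}\le\beta^{2/3}$. At $t_j=\sqrt{n_j}/\beta$ we have $s_i^{1/3}=\beta^{2/3}\Phi(\theta)_i$. Evaluating~(\ref{eq:formula}) there and at the uniform distribution shows that the sample complexity is $\Theta(\sqrt N/\eps^2+\beta^{2/3}/\eps^{4/3})$. The bound of~\cite{DK16} is the case of equal lengths, where $\beta=\sqrt{Nr}$.

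\section{Sample Complexity Lower Bounds}\label{sec:lower}

\subsection{Hiding a Perturbation in Dependent Noise}

Our hard instances consist of a random member $q$ of the model and a perturbation of it. In the next definition, $Y$ is side information held by the tester. The transcript $W$ is a device of the analysis, and may reveal more than the tester sees.

\begin{definition}
A \emph{hiding scheme} for $m$ samples consists of a fixed vector $b\ge0$, a random distribution $q\ge b$, and a random transcript $W$. The transcript must determine two random variables $Y$ and $X$ such that, given $(q,Y)$, the law of $X$ is $\Poi(40m(q-b))$. We write $M_i=\E[q_i^2\mid W]$.
\end{definition}

For $\sigma\ge0$, a \emph{$\sigma$-perturbation} is a vector $\delta$ whose coordinates $\delta_i$ are uniform on $[-\sigma_i,\sigma_i]$, independently of one another and of everything else.

\begin{lemma}\label{lem:hide}
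Consider a hiding scheme and a $\sigma$-perturbation $\delta$ with $\sigma\le b/2$. Let $p=(q+\delta)/\|q+\delta\|_1$. The total variation distance between $(Y,\ m$ samples from $q)$ and $(Y,\ m$ samples from $p)$ is at most
\[
0.01+20m\sqrt J,\qquad\text{where } J=\sum_{i:\,\sigma_i>0}\sigma_i^4\,\E[1/M_i].
\]
\end{lemma}
\begin{proof}
If $\|v\|_1\ge1/2$, then $\Poi(20mv)$ yields $m$ independent samples from $v/\|v\|_1$, except with probability $0.005$. So let $T(y,x)\in[0,1]$ be any test, and put $F_y(v)=\E\,T(y,\Poi(20mv))$. It suffices to prove that $|\E F_Y(q+\delta)-\E F_Y(q)|\le20m\sqrt J$.

Let $\tilde T(y,x)$ be the mean of $T(y,x')$, where $x'$ keeps each sample counted in $x$ independently with probability $1/2$. Then $F_y(v)=\E\,\tilde T(y,\Poi(40mv))$. Write $\nabla_if(x)=f(x+e_i)-f(x)$. Differentiating the Poisson weights gives
\begin{equation}\label{eq:second}
\partial_i^2F_y(v)=(40m)^2\,\E\,\nabla_i^2\tilde T(y,\Poi(40mv)).
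\end{equation}
The following smoothing estimate is proved in Appendix~\ref{app}.

\begin{claim}\label{claim:smooth}
For all $y$ and all $v\ge0$, we have $\sum_i(40mv_i)^2\,\E\big(\nabla_i^2\tilde T(y,\Poi(40mv))\big)^2\le1$.
\end{claim}

For $t\in[0,1]$, let $X_t$ be $X$ plus a fresh draw of $\Poi(40m(b+t\delta))$. Given $(q,Y,\delta)$, its law is $\Poi(40m(q+t\delta))$. Put $H_i=\nabla_i^2\tilde T(Y,X_t)$. Integration by parts gives $\E[\delta_if(\delta_i)]=\frac12\E[(\sigma_i^2-\delta_i^2)f'(\delta_i)]$ for smooth $f$. Using this identity, then~(\ref{eq:second}), and then Cauchy--Schwarz, we get
\begin{align*}
\Big|\frac{d}{dt}\E F_Y(q+t\delta)\Big|&=\frac t2\,\Big|\sum_i\E\big[(\sigma_i^2-\delta_i^2)\,\partial_i^2F_Y(q+t\delta)\big]\Big|\\
&\le\frac t2(40m)^2\sum_i\sigma_i^2\,\E|H_i|\le20mt\sqrt J\,\Big(\sum_i(40m)^2\,\E[M_iH_i^2]\Big)^{1/2}.
\end{align*}
The variable $H_i$ is a function of $W$ and of randomness independent of $(q,W)$. Therefore
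\[
\E[M_iH_i^2]=\E[q_i^2H_i^2]\le4\,\E[(q_i+t\delta_i)^2H_i^2].
\]
By Claim~\ref{claim:smooth}, applied conditionally on $(q,Y,\delta)$, the derivative is at most $40mt\sqrt J$ in absolute value. Integrating over $t$ finishes the proof.
\end{proof}

We also need the perturbed distribution to be far from the model. Call a vector $\sigma\ge0$ \emph{$r$-spread} if $\|\sigma\|_\infty\le\|\sigma\|_1/(4r)$, or if $\sigma$ is constant and $N\ge2r$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:far}
Let $V$ be a subspace of dimension at most $r$, and let $\sigma$ be $r$-spread. With probability $0.95$, a $\sigma$-perturbation satisfies $\dist(\delta,V)\ge\|\sigma\|_1/4000$.
\end{lemma}

Together the two lemmas give the criterion that we use in all our lower bounds.

\begin{proposition}\label{prop:criterion}
For each $B\ge1$ there is $a_0>0$ with the following property. Consider a hiding scheme and an $r$-spread vector $\tau$ such that
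\[
\|\tau\|_1=\eps/6,\qquad\tau\le Bb,\qquad\tau_i^3\,\E[1/M_i]\le B\lambda\ \text{ whenever }\tau_i>0 .
\]
Let $V_q\ni q$ be a subspace of dimension at most $r$ that may depend on $q$. Then for each $0<a\le a_0$ there is a random distribution $p$ such that:
\begin{enumerate}
\item[(i)] $\|p-q\|_1\le a\eps$, and $\dist(p,V_q)\ge10^{-5}a\eps$ with probability $0.95$;
\item[(ii)] $(Y,\ m$ samples from $q)$ and $(Y,\ m$ samples from $p)$ are within total variation distance $0.1$.
\end{enumerate}
In particular, no test given $Y$ and $m$ samples can both accept every $q$ with probability $2/3$, and reject with probability $2/3$ every $p$ that satisfies the two bounds in (i).
\end{proposition}
\begin{proof}
Take $\sigma=a\tau$ in Lemma~\ref{lem:hide}, with $a\le1/(2B)$. Then $J\le a^4B\lambda\eps=a^4B/m^2$, which gives (ii) for small $a$. Next, $\|p-q\|_1\le2\|\sigma\|_1$. Finally, $\dist(p,V_q)=\dist(\delta,V_q)/\|q+\delta\|_1$ and $\|q+\delta\|_1\le3/2$, so (i) follows from Lemma~\ref{lem:far} applied conditionally on $q$.
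\end{proof}

We will find $\tau$ as follows. If $m\ge C\,\Cl(r,\eps)$ for a large enough $C$, then
\begin{equation}\label{eq:top}
(4r\lambda)^{1/3}+(16r^2\lambda/m)^{1/3}+4r\lambda\le\eps/6 .
\end{equation}

\begin{fact}\label{fact:spread}
Suppose that $\bar\tau\ge0$ has $\|\bar\tau\|_1\ge\eps/3$, and that every set of at most $4r$ of its entries sums to at most $\eps/6$. Then there is an $r$-spread $\tau\le\bar\tau$ with $\|\tau\|_1=\eps/6$.
\end{fact}
\begin{proof}
Cap the entries at $\eps/(24r)$. If at least $4r$ entries are capped, these sum to at least $\eps/6$. Otherwise the uncapped entries do. Now scale down.
\end{proof}

\subsection{Lower Bound for Simulators and Retractions}

We create heavy bins by resampling half of the input distribution from a Dirichlet prior.

\begin{lemma}\label{lem:dirichlet}
Let $k\ge m$ and $\theta\in\Delta_n$. Let $\gamma\sim\mathrm{Dirichlet}(k\theta)$ on the support of $\theta$, and let $\theta'=(\theta+\gamma)/2$. There is a hiding scheme in which $q=\Phi(\theta')$, $b=2^{-D}\Phi(\theta)$, $Y$ consists of $k$ samples from $\theta'$, and
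\[
\E[1/M_i]\le\frac{C}{\Phi(\theta)_i^2+s_i(\theta)/k}\qquad\text{whenever }\Phi(\theta)_i>0 .
\]
\end{lemma}
\begin{proof}
Generate each sample of $\theta'$ by tossing a fair coin and then drawing from $\theta$ or from $\gamma$. Generate $Y$ in this way, and run $\Phi$ on fresh inputs $\Poi(40m)$ times. Let $W$ record all coins, inputs and outputs. Let $X$ count the outputs of those runs that drew at least one input from $\gamma$. Given $(\gamma,Y)$, its law is $\Poi(40m(q-b))$, as required.

Let $j$ be the total number of draws from $\gamma$. Given $W$, the vector $\gamma$ is Dirichlet with parameters $\alpha_x\ge k\theta_x$ that sum to $k+j$. Hence
\[
\E[\gamma_x^2\mid W]=\frac{\alpha_x(\alpha_x+1)}{(k+j)(k+j+1)}\ge\frac{k\theta_x}{(k+j+1)^2}.
\]
By multilinearity, $q_i\ge2^{-D}\big(\Phi(\theta)_i+\sum_x\gamma_xK_\theta(x)_i\big)$. Squaring and dropping the cross terms gives
\[
M_i\ge4^{-D}\Big(\frac k{k+j+1}\Big)^2\big(\Phi(\theta)_i^2+s_i(\theta)/k\big).
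\]
Finally, $j\le k+D\cdot\Poi(40m)$ and $m\le k$, so $\E(k+j+1)^2=O(k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}(ii) and (iii)]
In (ii) we use $1$ in place of $r$ throughout, and in (iii) we take $k=m$. In both cases~(\ref{eq:top}) holds. Let $\theta$ attain the maximum in~(\ref{eq:formula}) and let $\bar\tau_i$ be the summands, so that $\|\bar\tau\|_1>\eps$. Since $s_i(\theta)\le\Phi(\theta)_i$, H\"older's inequality shows that for $|I|\le4r$,
\[
\sum_{i\in I}\bar\tau_i\le(\lambda|I|)^{1/3}+(\lambda|I|^2/m)^{1/3}\le\eps/6 .
\]
Take $\tau$ from Fact~\ref{fact:spread}. With the scheme of Lemma~\ref{lem:dirichlet}, it satisfies the hypotheses of Proposition~\ref{prop:criterion} for some $B=O(1)$.

For (ii), take $V_q=\R q$. The input distribution is $\theta'$ in both cases, and $\|p-\Phi(\theta')\|_1\ge\dist(p,V_q)$.

For (iii), note that $q\in P$, and take $V_q=\mathrm{span}\{K_q(x):x\in[N]\}$. This space contains $q=\Phi(q)$ and $\Phi(p-q,q,\dots,q)$. Expanding $\Phi(p)$ around $q$, we find for $p$ as in Proposition~\ref{prop:criterion}(i) that
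\[
\|p-\Phi(p)\|_1\ge\dist(p,V_q)-2^D\|p-q\|_1^2\ge10^{-5}a\eps-2^Da^2\eps^2 .
\]
This is $\Omega(\eps)$ for a small enough constant $a$. For every $q^*\in P$ we have
\[
\|p-\Phi(p)\|_1\le\|p-q^*\|_1+\|\Phi(q^*)-\Phi(p)\|_1\le(D+1)\|p-q^*\|_1 .
\]
Hence $\dist(p,P)=\Omega(\eps)$.
\end{proof}

\subsection{Lower Bound for Linear Hypotheses}

\begin{proposition}\label{prop:transitive}
Let $V$ have dimension at most $N/2$, be invariant under a transitive group of permutations of $[N]$, and contain a distribution $\nu$. For $\eps\le c$, every $\eps$-tester for $V$ uses $\Omega(\sqrt N/\eps^2+(N\|\nu\|_2)^{2/3}/\eps^{4/3})$ samples.
\end{proposition}
\begin{proof}
Let $\Phi$ be the channel that maps a group element $g$ to a sample from $g\nu$, and let $\theta$ be uniform on the group. The image of $\Phi$ lies in $V$. Also $\Phi(\theta)_i=1/N$ and $s_i(\theta)=\|\nu\|_2^2/N$. Apply Lemma~\ref{lem:dirichlet} with $k=m$, and take $\tau_i=\eps/(6N)$ and $V_q=V$. The hypotheses of Proposition~\ref{prop:criterion} hold with $B=O(1)$ whenever $m^2\eps^4\le N+N^2\|\nu\|_2^2/m$. Rescaling $\eps$ gives the claim.
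\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:linear}]
Let $\rho=\min\{r,d\}$ and $\ell=\lfloor d/\rho\rfloor+1\ge2$. Consider the vectors that are constant on each of $\rho$ intervals of length $\ell$. There are $\rho\ell\ge d$ bins, and the uniform distribution $\nu$ on one interval has $\|\nu\|_2^2=1/\ell$. Proposition~\ref{prop:transitive} gives the stated bound, which for this space is due to~\cite{DK16}. To reach dimension $r$ and codimension $d$, add $r-\rho$ unconstrained bins and $d-\rho(\ell-1)$ bins constrained to be zero.
\end{proof}

Proposition~\ref{prop:transitive} also applies to models that have no disjoint pieces. For example, let $V$ consist of the real trigonometric polynomials on $\mathbb Z_N$ of degree less than $t\le N/4$. The Fej\'er kernel has $\|\nu\|_2^2=\Theta(t/N)$. Together with Theorem~\ref{thm:linear}, this shows that testing $V$ takes $\Theta(\sqrt N/\eps^2+(Nt)^{1/3}/\eps^{4/3})$ samples.

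\subsection{Lower Bound for Convex Properties}

We now finish the proof of Theorem~\ref{thm:converse}, treating its two parts together. Let $m\ge C\,\Cl(r,\eps)$, so that $\lambda\le1$. In case (a), assume that $P$ is not $(m,\eps)$-flattenable. In case (b), assume that some $P=V_y\cap\Delta_N$ is not losslessly $(m,\eps)$-flattenable. We construct a hard instance for $m$ samples.

\paragraph{A prior that defeats flattening.}
Restrict the weights to the finite set $\{2^j\lambda:j\ge0,\ 2^j\lambda\le2\}$, together with $0$ in case (a). The sample space is countable, so the randomized rules form a compact convex set in the product topology. The cost is bounded, so for each $q$ the expected cost is an affine continuous function of the rule. By the minimax theorem~\cite{Sio58}, there is a finitely supported prior $\pi$ on $P$ under which every such rule has expected cost greater than $\eps$.

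Draw $\mu\sim\pi$ and $S\sim\Poi(40m\mu)$. Define
\[
t_i=\big(\lambda\,\E[\mu_i^2\mid S]\big)^{1/3},\qquad
g_i(S)=\begin{cases}\min\{\E[\mu_i\mid S],t_i\}&\text{in (a)},\\ t_i&\text{in (b)},\end{cases}\qquad
\bar\tau_i=\begin{cases}\E g_i&\text{in (a)},\\ \lambda+\E g_i&\text{in (b)}.\end{cases}
\]
Consider the following rule. In case (a), set $w_i=0$ if $\E[\mu_i\mid S]\le t_i$. If this fails, then $t_i<(t_i^3/\lambda)^{1/2}$, and so $t_i>\lambda$. For these bins, and for all bins in case (b), round $\max\{t_i,\lambda\}$ up to an allowed weight. Bin $i$ then has expected cost at most $3\bar\tau_i$. Therefore $\|\bar\tau\|_1>\eps/3$.

We have $\E[1/(S_i+1)\mid\mu]\le1/(40m\mu_i)$, as in~\cite{DK16}. For any set $I$ of bins, H\"older's inequality gives
\[
\sum_{i\in I}\E t_i\le\Big(\lambda|I|\cdot\sum_{i\in I}\E\frac{\mu_i^2}{S_i+1}\cdot\sum_{i\in I}\E(S_i+1)\Big)^{1/3}\le\big(\lambda|I|+\lambda|I|^2/m\big)^{1/3}.
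\]
By~(\ref{eq:top}) and Fact~\ref{fact:spread}, there is an $r$-spread $\tau\le\bar\tau$ with $\|\tau\|_1=\eps/6$.

\paragraph{The hiding scheme.}
Let $(\mu^{(l)},S^{(l)})$, for $l\ge1$, be independent copies of $(\mu,S)$. Let $a_l$ be proportional to $l^{-5/4}$, with $\sum_la_l=1/2$. Set
\[
q=b+\sum_{l\ge1}a_l\mu^{(l)},\qquad b=\begin{cases}\frac12\E\mu&\text{in (a)},\\ \tau/(2\|\tau\|_1)&\text{in (b)}.\end{cases}
\]
In case (a), $q\in P$ by convexity and $\tau\le2b$. We take $V_q=\mathrm{span}\,P$. In case (b), $\tau\le b$, and $Aq$ equals the fixed vector $y'=Ab+y/2$. We take $V_q=V_{y'}$.

Obtain $X$ by keeping each sample of $S^{(l)}$ with probability $a_l$ and pooling the results. Let $W$ consist of all the $S^{(l)}$ and these coin tosses, and let $Y$ be empty. This is a hiding scheme.

\paragraph{The posterior moments are rarely small.}
For every $l$ we have $M_i\ge a_l^2\,\E[(\mu^{(l)}_i)^2\mid S^{(l)}]\ge a_l^2\,g_i(S^{(l)})^3/\lambda$. Hence
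\[
M_i\ge a_1^2\,G_i^3/\lambda,\qquad\text{where } G_i=\sup_{l\ge1}\ l^{-5/6}g_i(S^{(l)}).
\]
By independence and Jensen's inequality, for every $x>0$,
\[
\Pr[G_i<x]\le\exp\Big(-\sum_{l\ge1}\Pr\big[(g_i/x)^{6/5}\ge l\big]\Big)\le\exp\big(1-\E(g_i/x)^{6/5}\big)\le\exp\big(1-(\E g_i/x)^{6/5}\big).
\]
Integrating this tail bound gives $\E[1/M_i]=O(\lambda/(\E g_i)^3)$. So $\tau_i^3\,\E[1/M_i]=O(\lambda)$ in case (a), and also in case (b) if $\E g_i\ge\lambda$. For the remaining bins of case (b) we have $\tau_i\le2\lambda$ and $M_i\ge b_i^2\ge\tau_i^2$, so the same bound holds.

\paragraph{Conclusion.}
Proposition~\ref{prop:criterion} now applies with an absolute constant $B$. It shows that $m$ samples do not suffice to $c\eps$-test $P$ in case (a), or $V_{y'}$ in case (b). This proves part (a).

For part (b), take $1/c$ to be an integer and let $\eps<c$. Apply what we have proved with $\eps/c$ in place of $\eps$. For some $m=O(\Test(A,\eps)+\Cl(r,\eps))$, every $V_y\cap\Delta_N$ is losslessly $(m,\eps/c)$-flattenable. Passing from $(m,\eps/c,w)$ to $(m/c^2,\eps,cw)$ multiplies $\lambda$ by $c^3$ and the cost by $c$. The surplus samples can be discarded at random. Hence $\Flat(A,\eps)\le m/c^2$.

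Finally, every lossless flattening costs at least $(\lambda N)^{1/3}$ at the uniform distribution, so $\Flat(A,\eps)\ge\sqrt N/\eps^2$. Since $\Cl(r,\eps)\le2r^{2/3}/\eps^2$, the additive term can be absorbed when $r/N^{3/4}$ is a small enough constant. \qed

\appendix

\section{Omitted Proofs from Sections~\ref{sec:upper} and~\ref{sec:lower}}\label{app}

\subsection{Proof of Lemma~\ref{lem:basic}}

Let $\bar Z$ and $\bar Z'$ be the means of two independent batches of $t\ge\sqrt L/\eta$ copies of $Z$, and let $S=\langle\bar Z,\bar Z'\rangle$. Put $G=\E\bar Z\bar Z^\top$ and $g=\|G\|_F$. Then
\[
\E S^2=g^2,\qquad G\succeq(\E Z)(\E Z)^\top,\qquad \E ZZ^\top\preceq tG .
\]
In the first case of the lemma $g\le R/t$, and in the second $g\ge\eta^2$.

For the mean $\bar\xi$ of $t$ independent copies of a random vector $\xi$, centering and expanding gives $\E\|\bar\xi\|_2^4=O\big((\E\|\bar\xi\|_2^2)^2+t^{-3}\E\|\xi\|_2^4\big)$. Let $Z'$ be an independent copy of $Z$. Applying this bound conditionally on $\bar Z$ gives
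\[
\E S^4=O\big(\E(\bar Z^\top G\bar Z)^2+t^{-3}\,\E\langle\bar Z,Z'\rangle^4\big).
\]
Apply it again, to $G^{1/2}\bar Z$ in the first term and conditionally on $Z'$ in the second. This gives
\[
\E S^4=O\big(g^4+t^{-3}\,\E(Z^\top GZ)^2+t^{-6}\,\E\langle Z,Z'\rangle^4\big).
\]
We have $Z^\top GZ\le Lg$ and $\E Z^\top GZ\le tg^2$. Similarly, $\langle Z,Z'\rangle^2\le L^2$ and $\E\langle Z,Z'\rangle^2\le t^2g^2$. Therefore $\E S^4=O\big(g^4+(L/t^2)g^3+(L/t^2)^2g^2\big)$.

In the second case $L/t^2\le\eta^2\le g$, so $\E S^4=O(g^4)$. The Paley--Zygmund inequality gives $\Pr[|S|\ge\eta^2/2]\ge c_0$ for an absolute $c_0>0$. In the first case the same probability is at most $4R^2/(t^2\eta^4)$, which is below $c_0/2$ once $t\ge CR/\eta^2$. A constant number of repetitions separates the two cases. \qed

\subsection{Proof of Claim~\ref{claim:smooth}}

Fix $y$ and omit the coordinates with $v_i=0$. Let $\mu=20mv$. The Charlier polynomials $C^\mu_\alpha$, indexed by multi-indices $\alpha$, are defined by
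\[
\sum_\alpha C_\alpha^\mu(x)\frac{t^\alpha}{\alpha!}=\prod_i(1+t_i)^{x_i}e^{-\mu_it_i}.
\]
They form an orthogonal basis of $L^2(\Poi(\mu))$, with squared norms $\alpha!\,\mu^\alpha$. The generating function shows that $\nabla_iC^\mu_\alpha=\alpha_iC^\mu_{\alpha-e_i}$. It also shows that averaging over a random half of the samples maps $C^\mu_\alpha$ to $2^{-|\alpha|}C^{2\mu}_\alpha$.

This averaging is a contraction from $L^2(\Poi(\mu))$ to $L^2(\Poi(2\mu))$. So if $T=\sum_\alpha c_\alpha C^\mu_\alpha$, then $\tilde T=\sum_\alpha2^{-|\alpha|}c_\alpha C_\alpha^{2\mu}$. On a discrete space $L^2$ convergence implies pointwise convergence, so we may take differences term by term. We obtain
\[
\sum_i(2\mu_i)^2\,\E(\nabla_i^2\tilde T)^2=\sum_\alpha c_\alpha^2\,\alpha!\,\mu^\alpha\cdot2^{-|\alpha|}\sum_i\alpha_i(\alpha_i-1)\le\sum_\alpha c_\alpha^2\,\alpha!\,\mu^\alpha=\E T^2\le1,
\]
because $j(j-1)\le2^j$ for every integer $j\ge0$. \qed

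\subsection{Proof of Lemma~\ref{lem:far}}

First let $\xi$ be uniform on $[-1,1]^{2r}$, and let $V'\subseteq\R^{2r}$ be a subspace of dimension at most $r$. The function $v\mapsto\|\xi-v\|_1$ on $V'$ attains its minimum at a vertex of the arrangement of hyperplanes $v_i=\xi_i$. So some minimizer is the unique element of $V'$ that agrees with $\xi$ on a set $I$ of at most $r$ coordinates.

There are at most $4^r$ such sets. Fix one and condition on $\xi_I$, which determines $v$. On $r$ of the other coordinates, the probability that $\xi$ is within $\ell_1$ distance $t$ of $v$ is at most $t^r/r!\le(et/r)^r$. Hence
\[
\Pr[\dist(\xi,V')\le r/500]\le(4e/500)^r\le1/40 .
\]

Now sort $\sigma$ in decreasing order and cut it into consecutive blocks of $2r$ coordinates, ignoring an incomplete last block. Let $\beta_j$ be the least entry of block $j$. If $\beta_j>0$, rescale the coordinates of the block by $1/\sigma_i$. The bound above shows that, with probability $39/40$, the restriction of $\delta$ to the block is at distance at least $r\beta_j/500$ from the restriction of $V$. By Markov's inequality, with probability $0.95$ the blocks where this holds carry at least half of $\sum_j\beta_j$. In that case $\dist(\delta,V)\ge r\sum_j\beta_j/1000$.

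It remains to show that $2r\sum_j\beta_j\ge\|\sigma\|_1/2$. If $\sigma$ is constant and $N\ge2r$, the blocks cover at least half of the coordinates. If $\|\sigma\|_\infty\le\|\sigma\|_1/(4r)$, the first block has mass at most $\|\sigma\|_1/2$, and the block after block $j$, complete or not, has mass at most $2r\beta_j$. \qed

\end{document}
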